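\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage{booktabs}
\usepackage{tikz}
\usepackage[hyphens]{url}

\newcommand{\VALID}{\textup{VALID}}
\newcommand{\val}[2]{\llbracket #1 \rrbracket^{\Sigma,#2}}
\newcommand{\shape}[3]{\langle #1,\, #2,\, #3 \rangle}
\newcommand{\cnt}{\operatorname{atleast}}

\begin{document}

\title{ProGS Validation: A Short Proof of NP-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
ProGS is a language of recursive shape constraints for property graphs.
Seifer, L\"ammel and Staab showed that validating a graph against ProGS shapes
is NP-complete, also when the shapes or the graph are fixed.
Their argument transforms the input three times and takes its lower bounds from
SHACL. We give a short, direct proof. It assumes that value predicates and
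comparisons can be evaluated in polynomial time, as the original proof does
implicitly. For membership, we evaluate the constraints bottom-up on the
unchanged input. For hardness, we write a CNF formula as a system of equations
of one form, using a construction known from abstract argumentation.
Storing this system in the graph gives hardness for the single shape
$s \leftarrow \neg{\geqslant_1} a.s$ with one target. Storing it in the shapes
gives hardness for the graph with one node and no edges.

\keywords{Property Graphs \and Graph Validation \and SHACL \and NP-Completeness}
\end{abstract}

\section{Introduction}
\label{sec:intro}

Knowledge graphs are often stored as property graphs, in which edges have
identities and carry data of their own. Seifer, L\"ammel and Staab~\cite{progs}
introduced ProGS to state constraints on such graphs, in the manner of
SHACL~\cite{shacl} for RDF. Shapes may refer to each other recursively, so a
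graph is valid if there \emph{exists} a suitable three-valued assignment of
shapes to its nodes and edges. The main theorem of~\cite{progs} is that deciding
this is NP-complete.

The proof of membership in~\cite{progs} first reduces to a single target. It then
replaces path expressions by new edges, rewrites the constraints to have one
operator each, and checks the resulting forms case by case. Hardness is imported
from the analysis of recursive SHACL by Corman, Reutter and
Savkovi\'c~\cite{corman}. None of these steps is needed.

Consider a graph of claims, in which an edge labelled $a$ leads from a claim to
an objection against it. Suppose that a claim is accepted exactly if none of its
objections is accepted, and that claim $n_0$ has to be accepted. In ProGS, this
is the shape
\begin{equation}
  \label{eq:shape}
  \shape{s}{\neg{\geqslant_1} a.s}{n_0}.
\end{equation}
It turns every node into a NOR gate whose inputs are its successors. A CNF
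formula consists of such gates: it is the NOR of its negated clauses, a negated
clause is the NOR of its literals, and a literal is the NOR of its complement
(Fig.~\ref{fig:example}). This observation yields all the lower bounds.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth, thick,
  v/.style={draw, rounded corners, minimum height=6mm, inner xsep=6pt}]
  \node[v] (r)  at (0,2.4)    {$n_0 : 1$};
  \node[v] (c1) at (-1.3,1.3) {$C_1 : 0$};
  \node[v] (c2) at (1.3,1.3)  {$C_2 : 0$};
  \node[v] (nx) at (-3.9,0)   {$\bar{x} : 0$};
  \node[v] (x)  at (-1.3,0)   {$x : 1$};
  \node[v] (y)  at (1.3,0)    {$y : 0.5$};
  \node[v] (ny) at (3.9,0)    {$\bar{y} : 0.5$};
  \draw[->] (r) -- (c1);  \draw[->] (r) -- (c2);
  \draw[->] (c1) -- (x);  \draw[->] (c1) -- (y);
  \draw[->] (c2) -- (x);  \draw[->] (c2) -- (ny);
  \draw[->] (x) to[bend left=12] (nx);  \draw[->] (nx) to[bend left=12] (x);
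  \draw[->] (y) to[bend left=12] (ny);  \draw[->] (ny) to[bend left=12] (y);
\end{tikzpicture}
\caption{The graph for the clauses $C_1 = x \vee y$ and $C_2 = x \vee \bar{y}$.
All edges have label $a$. The numbers form a strictly faithful assignment for
shape~\eqref{eq:shape}: each is one minus the largest number at a successor.}
\label{fig:example}
\end{figure}

\paragraph{Contributions}
We prove that ProGS validation is NP-complete in combined, data and constraint
complexity, provided that value predicates and comparisons are computable in
polynomial time. The original proof also uses this proviso, and it cannot be
dropped (Sect.~\ref{sec:complexity}). Our upper bound covers the full language
with arbitrary targets. Our lower bounds need only one target, and both follow
from one lemma. The only complexity result we import is the NP-hardness of CNF
satisfiability. The techniques are classical: bottom-up model
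checking~\cite{ces,fl} and the translation of formulas into directed graphs
of Dimopoulos and Torres~\cite{dt}. What we add is the observation that
they give the whole theorem directly, with one system of equations serving both
for fixed shapes and for a fixed graph.

\paragraph{Outline}
Sections~\ref{sec:foundations} and~\ref{sec:shapes} recall the definitions
from~\cite{progs}. The complete proof is in Sect.~\ref{sec:complexity}.
We compare it with earlier arguments in Sect.~\ref{sec:related} and close with
Sect.~\ref{sec:conclusion}.

\section{Foundations}
\label{sec:foundations}

We write $l_N$ for node labels, $l_E$ for edge labels, $k$ for property keys and
$v$ for values, such as integers, strings or dates.

\begin{definition}[Property Graph]
A property graph $G=(N,E,\rho,\lambda,\sigma)$ has disjoint finite sets $N$ of
nodes and $E$ of edges. Each edge $e$ has a source and a destination, given by
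$\rho(e) \in N \times N$. Each element $x \in N \cup E$ has a finite set
$\lambda(x)$ of labels and, for each key $k$, a finite set $\sigma(x,k)$ of
values. Only finitely many of the sets $\sigma(x,k)$ are non-empty.
\end{definition}

\noindent
Graphs are given by listing their elements, labels and values explicitly.

\section{Shapes for Property Graphs}
\label{sec:shapes}

\subsection{Definition of Shapes}

Path expressions $p$, node constraints $\phi_N$ and edge constraints $\phi_E$
have the following grammar. Here $s_N$ and $s_E$ are shape names, $n$ and $e$ are
identifiers, $i \in \mathbb{N}$, $f$ is a predicate on values, and $\odot$ is a
comparison of two finite sets.
\begin{align*}
  p ::={}& l_E \mid p^- \mid p/p \mid p \,\|\, p \mid p^* \mid p^+ \mid {?p}\\
  \phi_N ::={}& \top \mid s_N \mid n \mid l_N \mid \neg\phi_N
     \mid \phi_N \wedge \phi_N \mid {\geqslant_i}\, p.\phi_N
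     \mid {\geqslant_i^{\leftarrow}} \phi_E
     \mid {\geqslant_i^{\rightarrow}} \phi_E\\
   & \mid {\geqslant_i}\, k.f \mid {\odot}(k_1,k_2) \mid {\odot}(p_1,p_2)
     \mid {\odot}(p_1,k_1,p_2,k_2)\\
  \phi_E ::={}& \top \mid s_E \mid e \mid l_E \mid \neg\phi_E
     \mid \phi_E \wedge \phi_E \mid {\Leftarrow} \phi_N \mid {\Rightarrow} \phi_N
     \mid {\geqslant_i}\, k.f \mid {\odot}(k_1,k_2)
\end{align*}
A \emph{shape} $\shape{s}{\phi}{q}$ consists of a name, a constraint and a target
query. It is a node shape or an edge shape, and it \emph{applies} to all nodes
or to all edges, respectively. Among these elements, $q$ selects the
\emph{targets}. The query $\bot$ selects nothing, and an identifier of an element
of $G$ selects that element. The queries $l$, $k$ and $k_v$ select all $x$ with
$l \in \lambda(x)$, with $\sigma(x,k) \neq \emptyset$, and with
$v \in \sigma(x,k)$, respectively. In a finite set of shapes $S$, every name that
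occurs is the name of exactly one shape.

\subsection{Shape Semantics}

A path expression denotes a binary relation on $N$. A label $l_E$ denotes
$\{\rho(e) \mid l_E \in \lambda(e)\}$. The six operators denote, in the order of
the grammar, converse, composition, union, reflexive-transitive closure,
transitive closure, and union with the identity.\footnote{In~\cite{progs},
``one or more'' is written as a recursive equation. The transitive closure is its
least solution.} We write $p(n)$ for the set of nodes to which $p$ relates $n$.

\begin{definition}[Assignment]
An assignment $\Sigma$ for $G$ and $S$ gives a value
$\Sigma(s(x)) \in \{0,0.5,1\}$ to every shape name $s$ of $S$ and every element
$x$ of $G$ to which that shape applies.
\end{definition}

Under $\Sigma$, a constraint $\phi$ has a value $\val{\phi}{x} \in \{0,0.5,1\}$
at $x$. We call the constraints in Table~\ref{tab:tests} \emph{tests}. A test has
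value $1$ if its condition holds and $0$ otherwise. The other constraints are
evaluated as follows, where $\rho(e) = (n_1,n_2)$, and $\mathrm{in}(n)$ and
$\mathrm{out}(n)$ are the sets of edges entering and leaving $n$.
\begin{align*}
  \val{s}{x} &= \Sigma(s(x)) &
  \val{\phi \wedge \psi}{x} &= \min\{\val{\phi}{x},\val{\psi}{x}\}\\
  \val{\neg\phi}{x} &= 1-\val{\phi}{x} &
  \val{{\geqslant_i}\, p.\phi}{n} &= \cnt_i(p(n),\phi)\\
  \val{{\Leftarrow}\phi}{e} &= \val{\phi}{n_1} &
  \val{{\geqslant_i^{\leftarrow}}\phi}{n} &= \cnt_i(\mathrm{in}(n),\phi)\\
  \val{{\Rightarrow}\phi}{e} &= \val{\phi}{n_2} &
  \val{{\geqslant_i^{\rightarrow}}\phi}{n} &= \cnt_i(\mathrm{out}(n),\phi)
\end{align*}
The value $\cnt_i(Y,\phi)$ is $1$ if $\phi$ has value $1$ at $i$ or more elements
of $Y$. It is $0$ if $\phi$ is non-zero at fewer than $i$ elements of $Y$, and it
is $0.5$ otherwise. In particular, with the convention $\max\emptyset = 0$,
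\begin{equation}
  \label{eq:max}
  \val{{\geqslant_1}\, p.\phi}{n} = \max\{\val{\phi}{n'} \mid n' \in p(n)\}.
\end{equation}

\begin{table}[t]
\caption{Tests and their conditions at an element $x$.}
\label{tab:tests}
\centering
\begin{tabular}{l@{\qquad}l}
\toprule
Test & Condition\\
\midrule
$\top$ & always true\\
identifier $x'$ & $x' = x$\\
label $l$ & $l \in \lambda(x)$\\
${\geqslant_i}\, k.f$ & at least $i$ values in $\sigma(x,k)$ satisfy $f$\\
${\odot}(k_1,k_2)$ & $\sigma(x,k_1) \odot \sigma(x,k_2)$\\
${\odot}(p_1,p_2)$ & $p_1(x) \odot p_2(x)$\\
${\odot}(p_1,k_1,p_2,k_2)$ &
  $\bigcup_{n \in p_1(x)} \sigma(n,k_1) \;\odot\;
   \bigcup_{n \in p_2(x)} \sigma(n,k_2)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{definition}[Conformance]
\label{def:conformance}
An assignment $\Sigma$ is strictly faithful if, for every shape
$\shape{s}{\phi}{q}$ in $S$,
\begin{enumerate}
  \item $\Sigma(s(x)) = \val{\phi}{x}$ for all $x$ to which the shape applies, and
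  \item $\Sigma(s(x)) = 1$ for all targets $x$ selected by $q$.
\end{enumerate}
The graph $G$ conforms to $S$ if such an assignment exists.
\end{definition}

\section{Complexity}
\label{sec:complexity}

\begin{definition}[Validation]
\VALID{} is the problem of deciding, given $G$ and $S$, whether $G$ conforms to
$S$. An instance has a single target if one shape targets one named node and all
other target queries are $\bot$.
\end{definition}

The problem is posed in~\cite{progs} for instances with a single target. We prove
membership for all instances and hardness for those with a single target, so both
versions are covered without a reduction between them.

We say that \emph{value operations are polynomial} if $f(v)$ and $A \odot B$ can
be evaluated in time bounded by a fixed polynomial in the size of the operation
and its arguments. This holds for type checks, equality, order and inclusion,
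and it is used implicitly in Lemma~3 of~\cite{progs}. Some such assumption is
necessary. A node whose only value for $k$ is $v$ satisfies
${\geqslant_1}\, k.f$ exactly if $f(v)$ holds, so an undecidable $f$ would make
\VALID{} undecidable.

\begin{theorem}
\label{thm:np}
If value operations are polynomial, then \VALID{} is in NP.
\end{theorem}

\begin{proof}
Guess $\Sigma$, which consists of at most $|S|\,(|N|+|E|)$ values. Traverse the
syntax trees of the constraints in $S$ from the leaves upwards, and store a table
for each subexpression. Shape names are leaves, so no recursion is unfolded.

The table of a path expression is its relation on $N$. It is read off $G$, or
obtained from the tables of its children by converse, composition, union,
transitive closure or adding the identity. Each of these takes $O(|N|^3)$ steps.

The table of a constraint lists its value at every node, or at every edge. An
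entry for a shape name is read off $\Sigma$. An entry for $\neg$, $\wedge$,
$\Leftarrow$ or $\Rightarrow$ is obtained from at most two stored entries. An
entry for $\cnt_i$ is obtained by counting among at most $|N|+|E|$ stored
entries. An entry for a test is obtained from $G$ and the stored relations. Here
$f$ and $\odot$ are applied only to values and nodes of $G$ and to sets of them,
which takes polynomial time by assumption.

There are linearly many tables, and one polynomial in the input size bounds the
cost of each. Finally, find the targets by scanning $G$, and check the two
conditions of Definition~\ref{def:conformance} by lookup. \qed
\end{proof}

For hardness, we reduce from the satisfiability of propositional formulas in
conjunctive normal form, which is NP-complete~\cite{cook,karp}. Given such a
formula $F$, define a directed graph as in Fig.~\ref{fig:example}. Its vertex set
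$U$ consists of a root $n_0$, the clauses of $F$, and both literals of every
variable. Arcs $u \to w$ lead from the root to each clause, from each clause to
each of its literals, and from each literal $\ell$ to its complement $\bar\ell$.

\begin{lemma}
\label{lem:nor}
The formula $F$ is satisfiable if and only if some
$t : U \to \{0,0.5,1\}$ satisfies
\begin{equation}
  \label{eq:nor}
  t(n_0) = 1 \qquad\text{and}\qquad
  t(u) = 1 - \max\{t(w) \mid u \to w\} \quad\text{for all } u \in U.
\end{equation}
\end{lemma}

\begin{proof}
Given a satisfying valuation, let $t$ map each literal to its truth value, each
clause to $0$, and $n_0$ to $1$. Every clause has a true literal, so
\eqref{eq:nor} holds.

Conversely, let $t$ satisfy~\eqref{eq:nor}. As $t(n_0)=1$, every clause has
value $0$ and hence contains a literal of value $1$. As
$t(\ell) = 1 - t(\bar\ell)$, no two literals of value $1$ are complementary.
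Making all of them true satisfies $F$. \qed
\end{proof}

\begin{theorem}
\label{thm:hard}
\VALID{} is NP-hard on instances with a single target, even if
\begin{enumerate}
  \item $S$ is fixed to $\{\shape{s}{\neg{\geqslant_1} a.s}{n_0}\}$, or
  \item $G$ is fixed to one node $n_0$ without edges, labels or properties.
\end{enumerate}
\end{theorem}

\begin{proof}
In each case we build, in polynomial time from $F$, an instance for which
Definition~\ref{def:conformance} is exactly~\eqref{eq:nor}. The claim then
follows from Lemma~\ref{lem:nor}.

\emph{Fixed shapes.} Let $G$ have the nodes $U$ and an edge labelled $a$ for each
arc. Assignments correspond to functions $t$ by $t(u) = \Sigma(s(u))$.
By~\eqref{eq:max}, the constraint of $s$ has value
$1 - \max\{t(w) \mid u \to w\}$ at $u$. The target requires $t(n_0)=1$.

\emph{Fixed graph.} For each $u \in U$, take a node shape $s_u$ with the
constraint $\bigwedge_{u \to w} \neg s_w$, where the empty conjunction is $\top$.
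Let $s_{n_0}$ target $n_0$, and let all other queries be $\bot$. Assignments
correspond to functions $t$ by $t(u) = \Sigma(s_u(n_0))$. The constraint of $s_u$
has value $1 - \max\{t(w) \mid u \to w\}$, and the target requires
$t(n_0)=1$. \qed
\end{proof}

Together, Theorems~\ref{thm:np} and~\ref{thm:hard} give the main result
of~\cite{progs}.

\begin{corollary}
If value operations are polynomial, then \VALID{} is NP-complete, both with
arbitrary targets and with a single target. It remains NP-complete for a suitable
fixed set of shapes (data complexity) and for a suitable fixed graph (constraint
complexity).
\end{corollary}

\section{Related Work}
\label{sec:related}

The language and the theorem are due to Seifer et al.~\cite{progs}. Their
certificate for membership is also an assignment, but it is checked only after
the three transformations described in Sect.~\ref{sec:intro}, each of which must
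be shown to preserve conformance. This is delicate, because ProGS can count
edges. For example, the graph with one node and no edges conforms to
\[
  \shape{s}{({\geqslant_1}\, a^*.\top) \wedge
            \neg{\geqslant_1^{\rightarrow}}\top}{n_0}.
\]
The construction in the proof of their Lemma~1 represents $a^*$ by a new loop at
$n_0$, after which the second conjunct fails. That step therefore needs a repair.
The issue does not arise in Theorem~\ref{thm:np}, which never changes the graph.
A later translation from ProGS to SHACL~\cite{transforming} treats a fragment
without recursion, so it does not give another route to the theorem.

Corman et al.~\cite{corman} introduced faithful assignments and proved the SHACL
lower bounds on which~\cite{progs} relies. They obtain hardness even for
stratified negation. That refinement is not part of the theorem for ProGS, and
our instances are not stratified.

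The closest simplification that we know is by Ahmetaj et al.~\cite{common}. In
their Sect.~4.3, they report a much simpler hardness proof for a core of SHACL,
by reduction from 3-colourability. The result is stated for two-valued supported
models over RDF and concerns a fixed schema. To reach the theorem for ProGS from
it, one still has to account for the third truth value, the single target and
the fixed graph. Lemma~\ref{lem:nor} handles these together, and the fixed schema
it needs is one shape with two operators. The solution constructed in that lemma
is two-valued, so Theorem~\ref{thm:hard} also holds if assignments are restricted
to $\{0,1\}$. The dual of our constraint, $\exists p.\neg s$, appears in
Example~4 of~\cite{common}, where it illustrates that assignments need not be
unique.

The graph in Lemma~\ref{lem:nor} is not ours. With its arcs reversed, it is the
standard translation of a CNF formula into an argumentation framework in the
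sense of Dung~\cite{dung}. It goes back to Dimopoulos and Torres~\cite{dt}; see
also~\cite{dvorak}. In that setting, the solutions of our NOR equations are
Caminada's complete labellings~\cite{caminada}, and~\eqref{eq:nor} asks whether
$n_0$ is credulously accepted. The two-valued solutions are the kernels of the
graph, whose complexity was studied by Chv\'atal~\cite{chvatal}. The tables in
Theorem~\ref{thm:np} follow the usual model-checking procedure for dynamic and
temporal logics~\cite{ces,fl}.

\section{Concluding Remarks}
\label{sec:conclusion}

With polynomial value operations, the NP-completeness of ProGS validation follows
from one bottom-up evaluation and one system of NOR equations. The proof also
shows where the difficulty lies. Edge identities, properties and complex paths
play no part in the lower bounds, since a single recursive shape already makes
validation hard. Further operators leave the upper bound intact whenever their
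values can be computed in polynomial time from the graph and the tables of their
arguments.

\end{document}
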